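\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Real}{\mathbf{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rd}{\mathop{}\!\mathrm{d}}
\newcommand{\Zpar}{Z^{\mathrm{par}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{The cavity method for arbitrary matroids in random position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive distributional equation (RDE) for the mean-field $d$-factor problem is derived from the local tree structure of random graphs. We show that its prediction survives when the degree constraints are replaced by arbitrary matroids, which need not have any local structure. Identify the ground sets of two matroids on $n$ elements by a uniformly random bijection, and give the elements i.i.d.\ weights in $[0,1]$. Up to an error $o(n)$ that is uniform in the matroids, the maximum weight of a common independent set is given by an explicit convex program. Each matroid enters the program only through the expected ranks of its random subsets. Half of the same formula gives the optimum of weighted matroid parity with a uniformly random pairing. When the weight law is continuous with full support and the matroids satisfy a nondegeneracy condition, the limiting RDE has a unique solution, and belief propagation finds the optimal set up to $\varepsilon n$ elements in a number of iterations independent of $n$. For matroids of equal rank $r\to\infty$ with $n\gg r\log r$ and $\Omega(n/r)$ disjoint bases, we also find the asymptotic cost of the cheapest common base, in every pseudo-dimension.
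\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 60C05; secondary 05B35, 68Q87, 90C27.

\noindent\emph{Keywords:} belief propagation, cavity method, matroid intersection, matroid parity, mean-field, recursive distributional equation.

\section{Introduction}\label{sec:intro}

This paper concerns the range of validity of the recursive distributional equations (RDEs) that the cavity method attaches to random optimization problems. For the minimum weight $d$-factor of a complete graph with i.i.d.\ exponential costs, the equation is
\begin{equation}\label{eq:dfactor}
F(x)=P_d\Big(\int_{-x}^\infty F(t)\rd t\Big),\qquad P_d(y)=\Prob(\mathrm{Poisson}(y)<d).
\end{equation}
The case $d=1$ is minimum matching, and $d=2$ governs the mean-field traveling salesman problem. Khandwawala \cite{Kha} proved that \eqref{eq:dfactor} has a unique solution, and that iteration converges to it up to an alternating shift.

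The degree constraint enters \eqref{eq:dfactor} only through $P_d$, the chance that a vertex still has room for one more edge after it has been offered a random set of edges. This quantity makes sense for every matroid. We prove that substituting it for $P_d$ gives the right answer, although a general matroid has no vertices, no neighborhoods and no approximation by a tree.

We consider two problems. Let $M$ and $M'$ be matroids on $n$ elements, let $E$ be the ground set of $M$, and let $w$ be a random variable in $[0,1]$.
\begin{itemize}
\item \emph{Intersection.} Identify the two ground sets by a uniformly random bijection $\pi$, and give each element an independent weight distributed as $w$. A set is feasible if it is independent in both matroids. Let $Z$ be the largest weight of a feasible set.
\item \emph{Parity.} For even $n$, split $E$ uniformly at random into pairs $\{e,\sigma e\}$, and give each pair an independent weight distributed as $w$. A union of pairs is feasible if it is independent in $M$. Let $\Zpar$ be the largest total weight of the pairs in a feasible set.
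\end{itemize}
For partition matroids these are the problems of finding a heaviest subgraph with degree bounds in the bipartite and in the ordinary configuration model. For general matroids, parity requires exponentially many independence queries in the worst case \cite{JK}.

Write $\rk$ and $\cl$ for rank and closure in $M$, and let
\[
N(S)=\{e\in E: e\in\cl(S\setminus\{e\})\},\qquad S\subseteq E.
\]
Let $S_p$ contain each element independently with probability $p$. The \emph{spectrum} of $M$ is the probability measure $\mu_M$ on $[0,1]$ with
\[
\mu_M([0,p])=\frac1n\,\E|N(S_p)|,\qquad 0\le p<1.
\]
If the elements arrive at independent uniform times, $\mu_M$ is the law of the time at which a typical element is spanned by the others. Its mass at $1$ is the fraction of coloops. Differentiating in $p$ shows that
\begin{equation}\label{eq:russo}
\E\rk(S_p)=n\int\min(t,p)\,\mu_M(\rd t).
\end{equation}
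For linear matroids the spectrum is equivalent to the EXIT function of coding theory \cite{AKB}. Primes will denote the corresponding objects for $M'$.

Given laws $\mu$ and $\mu'$, let $c$ and $c'$ be the nonincreasing functions on $(0,1)$ that have these laws under Lebesgue measure. Define
\begin{equation}\label{eq:V}
V(\mu,\mu')=\inf_{x,y}\Big\{\int_0^1 cx+\int_0^1 c'y+\int_0^1\!\!\int_0^1\E\big(w-x(u)-y(v)\big)_+\rd u\rd v\Big\},
\end{equation}
the infimum being over measurable $x,y:(0,1)\to[0,1]$. Our main result makes no assumption on the matroids.

\begin{theorem}\label{thm:value}
For every $\varepsilon>0$ there is $n_0$ such that, for all $n\ge n_0$, all matroids $M,M'$ on $n$ elements and all laws of $w$ on $[0,1]$,
\[
\E\Big|\frac Zn-V(\mu_M,\mu_{M'})\Big|\le\varepsilon
\qquad\text{and, for even $n$,}\qquad
\E\Big|\frac{\Zpar}n-\frac12V(\mu_M,\mu_M)\Big|\le\varepsilon .
\]
\end{theorem}

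The program \eqref{eq:V} is dual to a transportation problem. One chooses $m(u,v)\in[0,1]$ with row integrals at most $c(u)$ and column integrals at most $c'(v)$, and collects the heaviest fraction $m(u,v)$ of the weights in the cell $(u,v)$. This is the problem that arises when $M$ and $M'$ are direct sums of a few large uniform matroids. Theorem~\ref{thm:value} thus says that every matroid in random position can be replaced by such a sum with nearly the same spectrum. Without weights we get the cut formula of the Gale--Ryser theorem, with spectra in place of degree sequences.

\begin{corollary}\label{cor:GR}
Let $c,c'$ correspond to $\mu_M,\mu_{M'}$. Under a uniformly random bijection, the largest common independent set has size
\[
n\min_{0\le\alpha,\beta\le1}\Big\{\alpha\beta+\int_\alpha^1c+\int_\beta^1c'\Big\}
=n\min_{0\le\alpha\le1}\Big\{\int_\alpha^1c+\int_0^1\min(c',\alpha)\Big\},
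\]
up to an error that is $o(n)$ in $L^1$, uniformly in the matroids.
\end{corollary}

For example, take any graph with $v$ vertices and an even number $n$ of edges, and color the edges at random so that each color is used exactly twice. Let $k(\alpha)$ be the expected number of components after bond percolation with parameter $\alpha$. The largest forest with no repeated color has $\min_\alpha\{n(1-\alpha)^2/2+v-k(\alpha)\}+o(n)$ edges, whether the graph is a lattice or an expander.

Let us see how an RDE arises. For $z\in(-\infty,1]^E$ put
\begin{equation}\label{eq:tau}
\tau_e(z)=\max_{\text{circuits }C\ni e}\ \min_{f\in C\setminus\{e\}}z_f,\quad\text{truncated to }[0,1].
\end{equation}
In particular $\tau_e=0$ for a coloop and $\tau_e=1$ for a loop. If $e$ is not a loop, $\tau_e(z)$ is the weight that the greedy algorithm on $E\setminus\{e\}$ loses when it must leave room for $e$. The map $\tau$ is $1$-Lipschitz in the supremum norm, and
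\begin{equation}\label{eq:level}
\tau_e(z)>s\iff e\in N(\{f:z_f>s\}),\qquad 0\le s<1 .
\end{equation}
\emph{Belief propagation} (BP) lets each matroid quote these prices to the other:
\begin{equation}\label{eq:BP}
X^0=Y^0=0,\qquad X^{k+1}=\tau(w-Y^k),\qquad Y^{k+1}=\tau'(w-X^k),
\end{equation}
where $w=(w_e)$ now stands for the vector of weights. Its output after $k$ steps is
\[
I_k=\{e:w_e>X^k_e+Y^k_e\}.
\]
For parity we give both elements of a pair the weight of the pair and take $M'=\sigma M$. Then $Y^k_e=X^k_{\sigma e}$, so $I_k$ is a union of pairs.

If the inputs $w_f-Y_f$ were i.i.d., then \eqref{eq:level} would express the law of $X_e$ through the spectrum. This suggests the following RDE for the laws of $X,Y\in[0,1]$, where $w,X,Y$ are independent:
\begin{equation}\label{eq:RDE}
\begin{aligned}
\Prob(X\le s)&=\mu\big([\Prob(w-Y>s),1]\big),\\
\Prob(Y\le s)&=\mu'\big([\Prob(w-X>s),1]\big),
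\end{aligned}
\qquad 0\le s\le1 .
\end{equation}
For subgraphs of maximum degree $d$ in a random graph of mean degree $\theta$ we have $\mu([p,1])=P_d(\theta p)$. If $w$ is uniform and $F$ is the complementary distribution function of $\theta(\frac12-X)$, then \eqref{eq:RDE} becomes \eqref{eq:dfactor} on $|x|<\theta/2$, with the integral stopped at $\theta/2$.

Call a sequence of instances with $n\to\infty$ \emph{regular} if both of the following hold.
\begin{itemize}
\item The law of $w$ is fixed, has no atoms, and has support $[0,1]$.
\item The spectra converge weakly to laws $\mu,\mu'$ that each have an atom at $1$. For parity, $\mu'=\mu$.
\end{itemize}

\begin{theorem}\label{thm:BP}
For a regular sequence of instances of either problem, the following hold.
\begin{enumerate}
\item The RDE \eqref{eq:RDE} has exactly one solution, and iteration from any pair of laws on $[0,1]$ converges to it.
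\item For this solution, $Z/n$, respectively $2\Zpar/n$, converges in probability to
\[
\E[w;\,w>X+Y]=V(\mu,\mu').
\]
\item The set $I_k$ is feasible for every odd $k$. If $J$ is any feasible set whose weight is within $o(n)$ of the optimum in probability, then
\[
\lim_{k\to\infty,\ k\text{ odd}}\ \limsup_{n\to\infty}\frac1n\E|I_k\triangle J|=0 .
\]
\end{enumerate}
\end{theorem}

The atom at $1$ is present in the random graph example above. It removes the alternating shift found in \cite{Kha}, and some such condition is needed. For two uniform matroids of rank $n/2$, every pair of nonnegative constants $X,Y$ whose sum is the median of $w$ solves \eqref{eq:RDE}, and the iteration from zero has period two. One can always create the atom by turning $\varepsilon n$ elements of each matroid into coloops, which changes the optimum by at most $2\varepsilon n$.

The $d$-factor problem itself asks for a base, and its ground set is much larger than its rank. Our last result treats this regime for intersection. The parameter $q$ is the usual pseudo-dimension.

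\begin{theorem}\label{thm:base}
Fix $q,\kappa>0$. Let $M,M'$ be matroids on $n$ elements with the same rank $r$, where $r\to\infty$ and $n/(r\log r)\to\infty$, and let each have at least $\kappa n/r$ disjoint bases. Suppose that their spectra, dilated by the factor $n/r$, converge weakly to laws on $[0,\infty)$, represented by nonincreasing functions $c,c'$ on $(0,1)$. Identify the ground sets by a uniformly random bijection, and give the elements i.i.d.\ costs with $\Prob(\xi_e\le t)=\min(1,rt^q/n)$ for $t\ge0$.

Then a common base exists with probability tending to one, and the minimum cost of a common base, divided by $r$, converges in probability to the finite constant
\[
\Lambda=\sup_{x,y\in L^\infty(0,1)}\Big\{\int_0^1cx+\int_0^1c'y-\frac1{q+1}\int_0^1\!\!\int_0^1\big(x(u)+y(v)\big)_+^{q+1}\rd u\rd v\Big\}.
\]
\end{theorem}

For bipartite matching, $c$ and $c'$ have the exponential law. When $q=1$, the stationarity condition $c(u)=\int(x(u)+y(v))_+\rd v$ is solved by logistic $x=y$, and $\Lambda=\pi^2/6$, the value found by Aldous \cite{Ald}. For an example in which neither constraint is local, ask for the cheapest set of edges of a complete graph that is a spanning tree both before and after a random permutation of the edges. Here $c$ and $c'$ have tail $t\mapsto1-\gamma(2t)^2$, where $\gamma(\lambda)$ is the density of the giant component at mean degree $\lambda$. We do not prove an analogue of Theorem~\ref{thm:base} for parity, and none of our error terms is quantitative.

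Most earlier work concerns direct sums of small matroids, where the instance is a locally tree-like graph. This includes maximum matchings \cite{KS,BLS}, weighted matchings in sparse graphs \cite{GNS,ELMP}, mean-field matchings and tours \cite{Ald,Was10,Was12,Lar}, and BP for the assignment problem \cite{SS}. Salez \cite{Sal} allows a matroid at each vertex of a locally tree-like graph, provided that it supports a measure with a negative dependence property. The closest result without local structure is that of Hessler and W\"astlund \cite{HW}. They put polymatroids on the two vertex sets of a complete bipartite graph with independent exponential costs, and compute the expected optimum exactly. The case $q=1$ of Theorem~\ref{thm:base} is a close relative of their formula. Their setting is bipartite and is tied to exponential costs. It does not include a random bijection, general weights, parity, or the behavior of BP.

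Our proofs rest on a stability property of all matroids, Lemma~\ref{lem:robust}: unless $p$ is an atom of the limiting spectrum, no change of $o(n)$ elements of $S_p$ can change more than $o(n)$ elements of $N(S_p)$. This takes the place of the tree. It shows that a matroid cannot distinguish its BP inputs from i.i.d.\ ones, so that the messages follow the iterates of \eqref{eq:RDE}. A deterministic argument traps every optimal solution between the odd and the even BP estimates, and convexity shows that the gap between them closes. Section~\ref{sec:main} carries this out, and Section~\ref{sec:base} completes a nearly spanning solution to a base.

Several steps adapt known ideas. The study of even and odd iterates follows \cite{SS,Kha}. Convexity in quantile coordinates was used for equations of the form \eqref{eq:RDE} by El-Khatib, Macris, Richardson and Urbanke \cite{EMRU}, in their work on spatially coupled codes. Conditioning on past messages is modeled on Bolthausen's method for Gaussian matrices \cite{Bol}. For matchings, the trapping property is due to Sanghavi, Malioutov and Willsky \cite{SMW}. Solving a problem with a finite penalty and then completing the solution by short augmenting paths is the scheme of \cite{Was12}.

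\section{Proof of Theorems~\ref{thm:value} and \ref{thm:BP}}\label{sec:main}

We begin with the RDE of a regular sequence. Let $H(s)=\Prob(w>s)$. For measurable $y:(0,1)\to[0,1]$ define
\[
G_y(s)=\int_0^1H(s+y(v))\rd v,\qquad Ty(u)=\min\{s\in[0,1]:G_y(s)\le c(u)\},
\]
and define $T'$ in the same way from $c'$. The minimum exists because $G_y$ is continuous and $G_y(1)=0$. The function $Ty$ depends only on the law of $y$, and $Ty(u)\le s$ if and only if $c(u)\ge G_y(s)$. Hence the solutions of \eqref{eq:RDE} are the laws of the fixed points of $(x,y)\mapsto(Ty,T'x)$. Let $(x^k,y^k)$ be the iterates of this map from $(0,0)$.

The map $T$ reverses order and is $1$-Lipschitz in the supremum norm. Also, $Ty$ vanishes on the set $\{c=1\}$, which has positive measure. If $y$ vanishes on a set of positive measure, then $G_y$ is strictly decreasing on $[0,1]$ and maps $(0,1)$ into $(0,1)$. For such $y$, pointwise convergence $y_j\to y$ gives $G_{y_j}\to G_y$ and therefore $Ty_j\to Ty$ pointwise. The same remarks apply to $T'$.

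\begin{lemma}\label{lem:RDE}
The map $(x,y)\mapsto(Ty,T'x)$ has a unique fixed point, and its iterates from any initial pair converge to it pointwise. The corresponding solution of \eqref{eq:RDE} satisfies $V(\mu,\mu')=\E[w;w>X+Y]$.
\end{lemma}

\begin{proof}
At a fixed point, $G_y(x(u))\le c(u)$, with equality if $x(u)>0$, and likewise for $y$. Thus for all $\tilde x,\tilde y\ge0$,
\begin{equation}\label{eq:KKT}
\big(c-G_y(x)\big)(\tilde x-x)\ge0,\qquad\big(c'-G_x(y)\big)(\tilde y-y)\ge0 .
\end{equation}
Let $(\tilde x,\tilde y)$ be a second fixed point, and write $s=x(u)+y(v)$ and $\tilde s=\tilde x(u)+\tilde y(v)$. Add \eqref{eq:KKT} to the same inequalities with the two fixed points exchanged, and integrate. This gives
\[
\iint\big(H(s)-H(\tilde s)\big)(s-\tilde s)\rd u\rd v\ge0 .
\]
The integrand is nonpositive, so it vanishes almost everywhere. When $c'(v)=1$ we have $y(v)=\tilde y(v)=0$. Since $H$ is strictly decreasing on $[0,1]$, it follows that $x=\tilde x$ almost everywhere. Applying $T'$ and then $T$, we find that the two fixed points agree everywhere.

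The even iterates from $(0,0)$ increase to some $(x^-,y^-)$, and the odd iterates decrease to some $(x^+,y^+)$. By the continuity noted above, $(x^+,y^-)$ and $(x^-,y^+)$ are fixed points. They are therefore equal, and $(x^k,y^k)$ converges. Any other initial pair and its first image are both nonnegative, so its $k$th iterate lies between $(x^{k-1},y^{k-1})$ and $(x^k,y^k)$.

The function $s\mapsto\E(w-s)_+$ is convex with derivative $-H$. So \eqref{eq:KKT} says that the fixed point is a minimizer in \eqref{eq:V}. Finally,
\[
\int cx=\int xG_y(x)=\E[X;w>X+Y],
\]
and similarly for $y$. The three terms in \eqref{eq:V} thus add up to $\E[w;w>X+Y]$.
\end{proof}

The next lemma is deterministic. We write $w(J)=\sum_{e\in J}w_e$.

\begin{lemma}\label{lem:trap}
Let $M,M'$ be matroids on $E$, let $w\in[0,1]^E$, and let $J$ be a common independent set of maximum weight. Then $I_k\subseteq J$ for odd $k$, and $J\subseteq\{e:w_e\ge X^k_e+Y^k_e\}$ for even $k$.
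\end{lemma}

\begin{proof}
We use weight splitting \cite{Edm,Fra}: there are $a,b\ge0$ with $a+b=w$ such that $J$ is an independent set of maximum $a$-weight in $M$ and of maximum $b$-weight in $M'$. (Linear programming duality for Edmonds' intersection polytope gives $a,b\ge0$ with $a+b\ge w$ whose two maxima sum to at most $w(J)$. Lower them until $a+b=w$.)

It suffices to show that $X^k\le a$ and $Y^k\le b$ on $J$ for even $k$, and that $X^k\ge a$ and $Y^k\ge b$ off $J$ for odd $k$. This holds for $k=0$. We give the induction step for $X$, writing $z=w-Y^k$.

Let $k$ be even, so that $z\ge a$ on $J$, and let $f\notin J$. If $J+f$ is independent in $M$, then $a_f=0\le\tau_f(z)$. Otherwise $J+f$ contains a circuit $C$. For each $e\in C\setminus\{f\}$ the set $J-e+f$ is independent, so $z_e\ge a_e\ge a_f$. As $a_f\le1$, we again get $\tau_f(z)\ge a_f$.

Let $k$ be odd, so that $z\le a$ off $J$. Let $e\in J$, and let $C$ be a circuit containing $e$. Since $e\notin\cl(J-e)$, some $f\in C\setminus\{e\}$ lies outside $\cl(J-e)$. Then $f\notin J$ and $J-e+f$ is independent, so $z_f\le a_f\le a_e$. As $a_e\ge0$, we get $\tau_e(z)\le a_e$.
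\end{proof}

We now turn to stability. We use the following consequence of the bounded differences inequality \cite{McD}. Under a product measure on $n$ coordinates, two events at Hamming distance at least $\eta n$ satisfy
\begin{equation}\label{eq:blowup}
\Prob(\mathcal A)\,\Prob(\mathcal B)\le e^{-\eta^2n}.
\end{equation}

\begin{lemma}\label{lem:robust}
Suppose that $\mu_M\to\mu$ weakly as $n\to\infty$, and that $p\in(0,1)$ is not an atom of $\mu$. For every $\delta>0$ there is $\eta>0$ such that, with probability tending to one, every set $S$ with $|S\triangle S_p|\le\eta n$ satisfies
\[
\Big|\frac{|N(S)|}n-\mu([0,p])\Big|\le\delta
\qquad\text{and}\qquad
|N(S)\triangle N(S_p)|\le2\delta n .
\]
\end{lemma}

\begin{proof}
We first show that a few random elements repair any small change. Let $\beta,\delta\in(0,1)$, put $\eta=\beta\delta/2$, and let $R$ be a copy of $S_\beta$. For any fixed sets with $|S\triangle S'|\le\eta n$, we claim that
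\begin{equation}\label{eq:sprinkle}
\Prob\big(|\cl(S'\cup R)|<|\cl(S)|-\delta n\big)\le e^{-\beta\delta n/8}.
\end{equation}
Start with $U=S'$ and go through the elements of $\cl(S)$ in order. If the current element is outside $\cl(U)$, test whether it belongs to $R$, and if it does, add it to $U$. Each success raises the rank of $U$, which cannot exceed $\rk(S\cup S')\le\rk(S')+\eta n$. So there are at most $\eta n$ successes. Every element of $\cl(S)\setminus\cl(S'\cup R)$ is tested. On the event in \eqref{eq:sprinkle} there are therefore at least $\lceil\delta n\rceil$ tests. Each succeeds with probability $\beta$ independently of the past, and the Chernoff bound gives \eqref{eq:sprinkle}.

Put $g(t)=t+(1-t)\mu([0,t])$. Then $\E|\cl(S_t)|/n\to g(t)$ whenever $t\in(0,1)$ is not an atom. We show next that any fixed deviation of $|\cl(S_p)|/n$ from $g(p)$ has exponentially small probability. Choose non-atoms $0<p_-<p<p_+<1$ with $g(p_+)-g(p_-)<\delta$, and take $\beta=\min(p-p_-,p_+-p)$. Then $S_p$ stochastically dominates $S_{p_-}\cup R$, and $S_{p_+}$ dominates $S_p\cup R$, with $R$ independent in each case.

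Let $\mathcal A=\{S:|\cl(S)|\ge(g(p)-2\delta)n\}$. For large $n$ the mean of $|\cl(S_{p_-})|/n$ is at least $g(p)-\delta$, so $\Prob(S_{p_-}\in\mathcal A)\ge\delta$. By \eqref{eq:blowup}, $S_{p_-}$ is within distance $\eta n$ of $\mathcal A$ except with exponentially small probability. By \eqref{eq:sprinkle}, the probability that $|\cl(S_p)|<(g(p)-3\delta)n$ is exponentially small.

Let $\mathcal B=\{S:|\cl(S)|\ge(g(p)+3\delta)n\}$, and let $b_n$ be the probability that $S_p$ is within distance $\eta n$ of $\mathcal B$. By \eqref{eq:sprinkle},
\[
b_n\,(g(p)+2\delta)\le\E|\cl(S_{p_+})|/n+o(1)\le g(p)+\delta+o(1).
\]
So $\limsup b_n<1$, and \eqref{eq:blowup} shows that $\Prob(S_p\in\mathcal B)$ is exponentially small.

To pass from $\cl$ to $N$ we use the dual matroid $M^*$. An element $e$ lies in $\cl(S\setminus\{e\})$ if and only if it does not lie in $\cl^*((E\setminus S)\setminus\{e\})$. Hence the spectrum of $M^*$ is the image of $\mu_M$ under $t\mapsto1-t$, and
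\[
|N(S)|=|\cl(S)|-|S|+n-|\cl^*(E\setminus S)| .
\]
Apply what we have proved to $M$ at $p$ and to $M^*$ at $1-p$. For each $\delta>0$, it follows that the family $\mathcal C$ of sets violating the first inequality of the lemma has $\Prob(S_p\in\mathcal C)\le e^{-\gamma n}$, for some $\gamma>0$ and all large $n$.

Changing one element changes the probability of a set by a factor of at most $1/(p(1-p))$. So the probability that $S_p$ is within distance $\eta n$ of $\mathcal C$ is at most
\[
e^{-\gamma n}\sum_{j\le\eta n}\binom nj\big(p(1-p)\big)^{-j}.
\]
This tends to zero for a new, sufficiently small $\eta$, which proves the first inequality. The second follows by applying the first to $S\cup S_p$ and $S\cap S_p$, because $N$ is increasing.
\end{proof}

Call two sequences of random arrays with $n$ entries \emph{close} if they can be coupled so that the fraction of entries in which they differ tends to zero in probability. This relation is transitive. The next lemma says that, for inputs close to i.i.d., the input and the output of a matroid at a typical element are asymptotically independent.

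\begin{lemma}\label{lem:extrinsic}
Suppose that $\mu_M\to\mu$. Let $\nu$ be a law on a Euclidean space, and let $A_1,\dots,A_m$ be Borel sets such that each $p_j=\nu(A_j)$ lies in $(0,1)$ and is not an atom of $\mu$. Let $(\zeta_e)_{e\in E}$ be close to an i.i.d.\ array with law $\nu$, and put
\[
\chi_e=\big(\ind\{e\in N(\{f:\zeta_f\in A_j\})\}\big)_{j\le m}.
\]
Then along a subsequence there is a law $\lambda$ on $\{0,1\}^m$ such that, for every Borel set $A$ and every $b\in\{0,1\}^m$,
\[
\frac1n\big|\{e:\zeta_e\in A,\ \chi_e=b\}\big|\to\nu(A)\lambda(b)\quad\text{in probability.}
\]
Under $\lambda$, the $j$th coordinate equals $1$ with probability $\mu([0,p_j])$.
\end{lemma}

\begin{proof}
For an i.i.d.\ array, Lemma~\ref{lem:robust} gives the following. For each $\delta>0$ there is $\eta>0$ such that, with probability tending to one, no change of $\eta n$ entries alters more than $\delta n$ of the vectors $\chi_e$. We may therefore assume that $\zeta$ is i.i.d.

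Let $\psi_e=\ind\{\chi_e=b\}$, let $\Psi=n^{-1}\sum_e\psi_e$, and let $m_n$ be a median of $\Psi$. By \eqref{eq:blowup}, with probability tending to one, $\zeta$ is within distance $\eta n$ of both $\{\Psi\le m_n\}$ and $\{\Psi\ge m_n\}$. Hence $\Psi-m_n\to0$ in probability. Choose a subsequence along which $m_n$ converges for each $b$, and call the limit $\lambda(b)$. The marginals of $\lambda$ are given by Lemma~\ref{lem:robust}.

With $\phi_e=\ind\{\zeta_e\in A\}-\nu(A)$, it remains to show that $\E(\sum_e\phi_e\psi_e)^2=o(n^2)$. For $e\ne f$, let $\psi_f^e$ be the value of $\psi_f$ after $e$ is removed from all $m$ input sets. None of $\psi_e,\phi_f,\psi^e_f$ depends on $\zeta_e$, so $\E[\phi_e\psi_e\phi_f\psi_f^e]=0$. Therefore
\[
|\E[\phi_e\psi_e\phi_f\psi_f]|\le\Prob(\psi_f\ne\psi_f^e)\le\sum_{j\le m}\Prob\big(e\text{ is pivotal for }\{f\in N(S_{p_j})\}\big).
\]
For an increasing event $\mathcal A$, the expected number of pivotal elements is
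\[
\frac{\operatorname{Cov}(\ind\{S_p\in\mathcal A\},|S_p|)}{p(1-p)}\le\sqrt{\frac n{p(1-p)}} .
\]
Summing over $e$ and then $f$, we find that the second moment is $O(n^{3/2})$.
\end{proof}

We can now show that BP follows the RDE. This is the only step in this section that uses the randomness of the bijection or the pairing.

\begin{lemma}\label{lem:evolution}
For a regular sequence of instances of either problem and each fixed $k$, the empirical law of $(w_e,X_e^k,Y_e^k)_{e\in E}$ converges weakly, in probability, to the product of the laws of $w$, $x^k$ and $y^k$.
\end{lemma}

\begin{proof}
We treat both problems in one notation. For intersection, keep the ground sets $E_1,E_2$ of the two matroids disjoint, work in the direct sum, and let $\sigma$ be the involution that equals $\pi$ on $E_1$. For parity, let $E_1=E_2=E$. Write $\bar\imath=3-i$. In both cases $w_{\sigma e}=w_e$, the recursion \eqref{eq:BP} reads
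\[
X^{k+1}=\tau(w-X^k\circ\sigma)\quad\text{on }E_1\cup E_2,
\]
and $Y^k=X^k\circ\sigma$ on $E_1$.

\emph{Rounding.} Exact weights and messages would reveal $\sigma$, so we blur them. Fix $\delta>0$ with $1/\delta$ an integer, and let $\ell_e=\lceil w_e/\delta\rceil$. Independently for each $e\in E_1\cup E_2$, draw $\hat w_e$ from the law of $w$ conditioned on $\lceil w/\delta\rceil=\ell_e$. Below we choose finite sets $\Gamma_k\subset(0,1)$ that cut $[0,1]$ into intervals of length at most $\delta$. Let $[t]_k$ be the largest point of $\Gamma_k$ strictly below $t$, or $0$ if there is none. Define
\[
\hat X^0=0,\qquad\hat X^{k}=\big[\tau(\hat w-\hat X^{k-1}\circ\sigma)\big]_{k}.
\]
Likewise let $\hat x^0=\hat y^0=0$, $\hat x^k=[T\hat y^{k-1}]_k$ and $\hat y^k=[T'\hat x^{k-1}]_k$. Since $\tau,T,T'$ are $1$-Lipschitz,
\begin{equation}\label{eq:round}
\|\hat X^k-X^k\|_\infty\le2k\delta,\qquad
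\|\hat x^k-x^k\|_\infty\le k\delta,\qquad\|\hat y^k-y^k\|_\infty\le k\delta .
\end{equation}
Both $\hat x^{k-1}$ and $\hat y^{k-1}$ vanish on sets of positive measure, so $G_{\hat x^{k-1}}$ and $G_{\hat y^{k-1}}$ are injective maps of $(0,1)$ into itself. We can therefore choose the sets $\Gamma_k$ successively so that, for $s\in\Gamma_k$, the number $G_{\hat y^{k-1}}(s)$ is not an atom of $\mu$ and $G_{\hat x^{k-1}}(s)$ is not an atom of $\mu'$.

Let $h^k_e=(\hat X^0_e,\dots,\hat X_e^k)$ be the messages sent by $e$, and let $\zeta^k_e=(\hat w_e,h^{k-1}_{\sigma e})$ be its inputs, with $h^{-1}$ empty. On each $E_i$, the array $h^k$ is a deterministic function of the array $\zeta^k$. Let $\omega$ be the law of $w$. Passing to a further subsequence at each step, we construct laws $\lambda_i^k$ with the following properties for $i=1,2$.
\begin{itemize}
\item[$(A_k)$] On $E_i$, the array $\zeta^k$ is close to an i.i.d.\ array with law $\omega\otimes\lambda_{\bar\imath}^{k-1}$.
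\item[$(B_k)$] On $E_i$, the empirical frequency of any fixed Borel set of values of $(\zeta^k_e,h_e^k)$ converges in probability to its measure under $\omega\otimes\lambda_{\bar\imath}^{k-1}\otimes\lambda_i^k$. The last coordinate has the law of $\hat x^k$ under $\lambda_1^k$, and the law of $\hat y^k$ under $\lambda_2^k$.
\end{itemize}
As limits of empirical laws, the $\lambda_i^k$ are consistent in $k$.

We shall use a simple coupling. Suppose that the index set is divided into classes, and that two arrays with values in a finite set both have laws invariant under permutations within classes. Sample the number of occurrences of each value in each class for both arrays, arrange the values to agree in as many places as possible, and apply one uniformly random permutation within each class to both. The arrays then differ in at most as many places as the sum of the absolute differences of their counts. Applied to $(\ell_e)_{e\in E_i}$ with a single class, this gives $(A_0)$, and $(B_0)$ follows.

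\emph{Proof of $(B_k)$ from $(A_k)$, for $k\ge1$.} By \eqref{eq:level}, $h_e^k$ is a function of the indicators of the events
\[
e\in N\big(\{f:\hat w_f-\hat X^{j-1}_{\sigma f}>s\}\big),\qquad1\le j\le k,\quad s\in\Gamma_j .
\]
On $E_1$, the input set here has probability $G_{\hat y^{j-1}}(s)$ under the law in $(A_k)$. Lemma~\ref{lem:extrinsic} therefore applies and gives the product form. For $s\in\Gamma_k$, the limiting frequency of $\hat X_e^k\ge s$ is $\mu([0,G_{\hat y^{k-1}}(s)])$. This is the measure of the set $\{T\hat y^{k-1}>s\}=\{\hat x^k\ge s\}$. The argument on $E_2$ is the same.

\emph{Proof of $(A_{k+1})$ from $(A_k)$ and $(B_k)$.} Condition on the whole array $\zeta^k$, which determines $\ell$ and $h^k$. Give $e\in E_i$ the \emph{type} $(i,\ell,g,h)$ if $\ell_e=\ell$, its recorded incoming history is $g$, and $h_e^{k-1}=h$. The \emph{opposite} type is $(\bar\imath,\ell,h,g)$. For parity the index $i$ is omitted.

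Under this conditioning, $\sigma$ is uniform among the involutions without fixed points that send each type to its opposite. Indeed, given $\hat w$, all possible involutions that preserve $\ell$ are equally likely. By induction on time, such an involution produces the recorded incoming histories exactly when it pairs each $e$ with an element whose outgoing history, as computed from $\zeta^k$, is the recorded incoming history of $e$.

Divide each type into classes according to the value of $\hat X_e^k$. The number of classes is bounded. For a uniform bijection between two sets of size $m$, or a uniform pairing of one such set, the number of elements of a subset $B$ sent into a subset $B'$ has mean $|B||B'|/m+O(1)$ and variance $O(m)$. So within a class of type $(i,\ell,g,h)$ of positive limiting frequency, the proportion of $e$ with $\hat X^k_{\sigma e}=t$ is asymptotic to the proportion of the opposite type with $\hat X^k=t$. By the product form in $(B_k)$, this converges in probability to the conditional probability $\lambda_{\bar\imath}^k(t\mid g)$. In particular the limit does not depend on $\ell$, $h$ or $\hat X^k_e$. The other classes contain $o(n)$ elements in probability.

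Conjugating $\sigma$ by a permutation within classes preserves its conditional law. Hence the conditional law of $\hat X^k\circ\sigma$ is invariant under these permutations. The same is true of an array $W$ whose entries are drawn independently from the laws $\lambda_{\bar\imath}^k(\,\cdot\mid g)$, defined arbitrarily for histories $g$ of probability zero. The counts of the two arrays differ by $o(n)$ in probability. By the coupling above, $\zeta^{k+1}=(\zeta^k,\hat X^k\circ\sigma)$ is close to $(\zeta^k,W)$. By $(A_k)$, the latter is close on $E_i$ to an i.i.d.\ array with law $\omega\otimes\lambda^k_{\bar\imath}$. This completes the induction.

By $(B_{k+1})$, the empirical law of $(\hat w_e,\hat X^k_e,\hat X^k_{\sigma e})$ on $E_1$ converges along a subsequence to the product of the laws of $w,\hat x^k,\hat y^k$. By \eqref{eq:round}, the empirical mean of a Lipschitz function of $(w_e,X_e^k,Y_e^k)$ is then within $O((k+1)\delta)$ of the asserted limit, with probability tending to one. The construction can start from any subsequence, and $\delta$ is arbitrary.
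\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BP}]
Part (a) is in Lemma~\ref{lem:RDE}. Let $J^*$ be a common independent set of $M$ and $M'$ of maximum weight $Z^*$, where $M'=\sigma M$ in the case of parity. For odd $k$ and $0<\beta<1$, set
\[
L=\{e:w_e>X_e^k+Y_e^k+\beta\},\qquad U=\{e:w_e\ge X_e^{k+1}+Y_e^{k+1}-\beta\}.
\]
Lemma~\ref{lem:trap} gives $L\subseteq I_k\subseteq J^*\subseteq U$. In particular $I_k$ is feasible, in both problems.

Since $w$ has no atoms, Lemma~\ref{lem:evolution} shows that $|U\setminus L|/n=(|U|-|L|)/n$ converges in probability to a constant $\Delta(k,\beta)$, and that $w(I_k)/n$ converges to a constant $v_k$. By Lemma~\ref{lem:RDE}, $\Delta(k,\beta)\to0$ and $v_k\to V(\mu,\mu')$ as $k\to\infty$ and $\beta\to0$. Now
\[
w(I_k)\le Z^*\le w(I_k)+|U\setminus L| .
\]
For intersection $Z=Z^*$, and for parity $w(I_k)\le2\Zpar\le Z^*$. This proves (b).

A set $J$ as in (c) is a common independent set of $M$ and $M'$, and by the last paragraph $Z^*-w(J)=o(n)$ in probability. Let $\eta=\beta/(2k+3)$, and consider the weights
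\[
\tilde w=(1-\eta)w+\eta\ind_{E\setminus I_k}\in[0,1]^E .
\]
They differ from $w$ by at most $\eta$, so their messages at step $j$ differ from those of $w$ by at most $j\eta$. By Lemma~\ref{lem:trap}, a common independent set of maximum $\tilde w$-weight is contained in $U$. Comparing it with $J$ gives
\[
(1-\eta)w(J)+\eta|J\setminus I_k|\le(1-\eta)Z^*+\eta|U\setminus L| .
\]
Hence $|J\setminus I_k|\le|U\setminus L|+(Z^*-w(J))/\eta$. Moreover $w(I_k\setminus J)\le Z^*-w(J)+|J\setminus I_k|$, and for $t>0$,
\[
|I_k\setminus J|\le|\{e:w_e\le t\}|+w(I_k\setminus J)/t.
\]
Together these give
\[
\limsup_{n\to\infty}\frac1n\E|I_k\triangle J|\le\Prob(w\le t)+(1+1/t)\Delta(k,\beta).
\]
Let $k\to\infty$, then $\beta\to0$, and then $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
By \eqref{eq:V}, $V$ is $1$-Lipschitz in each of $\mu$, $\mu'$ and the law of $w$, for the $L^1$ distance between quantile functions. On $[0,1]$ this distance metrizes weak convergence. Suppose that one of the two assertions fails for some $\varepsilon$. It then fails along a sequence with $n\to\infty$ in which the spectra converge to some $\mu,\mu'$ and the weight laws converge too.

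Fix $\delta\in(0,1)$. Replace the weight laws by one atomless law with support $[0,1]$, at distance at most $\delta$ from their limit. Under the quantile coupling, the optimum changes by at most $(\delta+o(1))n$ in $L^1$. In each matroid, delete $\lceil\delta n\rceil$ elements and put them back as coloops. This changes the rank of any set by at most $\lceil\delta n\rceil$, and the optimum by at most $2\lceil\delta n\rceil$.

Along a subsequence the new spectra converge to laws $\mu_\delta,\mu'_\delta$ with mass at least $\delta$ at $1$. The new sequence is regular, so Theorem~\ref{thm:BP}(b) applies to it. By \eqref{eq:russo},
\[
\Big|\int\min(t,p)\,\mu_\delta(\rd t)-\int\min(t,p)\,\mu(\rd t)\Big|\le\delta,\qquad0\le p\le1 .
\]
These integrals determine a law on $[0,1]$, so $\mu_\delta\to\mu$ as $\delta\to0$, and likewise $\mu'_\delta\to\mu'$. For small $\delta$, the continuity of $V$ contradicts the choice of the sequence.
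\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:GR}]
Take $w=1$. Replace $x,y$ in \eqref{eq:V} by $\ind\{x>t\}$ and $\ind\{y>1-t\}$, with $t$ uniform on $[0,1]$. Both indicators vanish at $(u,v)$ with probability $(1-x(u)-y(v))_+$, so the objective is unchanged on average. We may thus restrict to indicators. If they vanish on sets of measure $\alpha$ and $\beta$, the best sets are $(0,\alpha)$ and $(0,\beta)$. This gives the first expression, and minimizing over $\beta$ gives the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:base}}\label{sec:base}

Throughout this section the hypotheses of Theorem~\ref{thm:base} hold and $r$ is large. Note that $\kappa\le1$. We start with a sampling estimate, proved by an argument of Karger \cite{Kar}.

\begin{lemma}\label{lem:sample}
The corank $r-\rk(S_p)$ is stochastically dominated by a binomial variable with parameters $r$ and $e^{-\kappa pn/r}$.
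\end{lemma}

\begin{proof}
Reveal $S_p$ on the disjoint bases one at a time. If the elements found so far have corank $j$, the next base contains $j$ elements that extend them to full rank. The new corank is at most the number of these $j$ elements that are missing from $S_p$. After $m$ bases the corank is thus dominated by $\mathrm{Bin}(r,(1-p)^m)$, and we may take $m\ge\kappa n/r$.
\end{proof}

For a constant $K\ge1$ and $1\le a\le a_0=\lfloor r/3\rfloor$, let
\[
t_a=K\log(\mathrm er/a),\qquad R_a=\{e:\xi_e^q\le t_a\}.
\]
The sets $R_a$ decrease with $a$. Each element belongs to $R_a$ with probability $t_ar/n$, which is less than $1$ for large $r$. The next lemma is the matroid form of expansion in a random bipartite graph.

\begin{lemma}\label{lem:expand}
If $K=K(\kappa)$ is large enough, the following holds with probability tending to one. For every $a\le a_0$, there are no flats $F$ of $M$ and $F'$ of $M'$ with
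\[
R_a\subseteq F\cup F',\qquad\rk(F)\le r-a,\qquad\rk'(F')\le2a .
\]
The same is true with $M$ and $M'$ exchanged.
\end{lemma}

\begin{proof}
Fix $a$ and put $t=t_a$. Let $R'=\pi(R_a)$ be the copy of $R_a$ in the ground set of $M'$; it is independent of $\pi$. If such flats exist, let $A$ be a basis of $R'\cap F'$ in $M'$. Then
\begin{equation}\label{eq:witness}
A\subseteq R',\qquad|A|\le2a,\qquad\rk\big(\pi^{-1}(R'\setminus\cl'(A))\big)\le r-a .
\end{equation}

Fix a set $A$ with $|A|\le2a$, and condition on $A\subseteq R'$. Each base of $M'$ has at least $r/3$ elements outside $\cl'(A)$, so there are at least $\kappa n/3$ such elements in all. Put $m=\kappa tr/6$. By the Chernoff bound, $|R'\setminus\cl'(A)|<m$ with probability at most
\[
e^{-\kappa tr/24}\le e^{-\kappa^2ta/12}.
\]
Given $R'$, the set $\pi^{-1}(R'\setminus\cl'(A))$ is uniform among sets of its size. Also $|S_{m/(2n)}|\le m$ with probability at least $1/2$. So if that size is at least $m$, the last condition in \eqref{eq:witness} has probability at most
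\[
2\,\Prob\big(\rk(S_{m/(2n)})\le r-a\big)\le2\binom ra e^{-\kappa^2ta/12},
\]
by Lemma~\ref{lem:sample}.

The expected number of sets $A\subseteq R'$ with $|A|\le2a$ is at most $\sum_{j\le2a}(tr)^j/j!\le(\mathrm etr/a)^{2a}$. The probability that some $A$ satisfies \eqref{eq:witness} is therefore at most
\[
3\Big(t^2(\mathrm er/a)^3e^{-\kappa^2t/12}\Big)^a\le3\Big(\frac a{\mathrm er}\Big)^a
\]
when $K$ is large. The sum over $a\le a_0$ tends to zero.
\end{proof}

\begin{lemma}\label{lem:complete}
There is a constant $K'=K'(\kappa,q)$ for which the following holds on the event of Lemma~\ref{lem:expand}. For $0<\delta\le1$ and every common independent set $I$ with $|I|\ge(1-\delta)r$, there is a common base of cost at most $\xi(I)+r\varphi(\delta)$, where
\[
\varphi(\delta)=K'\int_0^\delta\big(\log(\mathrm e/t)\big)^{1+1/q}\rd t .
\]
\end{lemma}

\begin{proof}
Suppose that $|I|=r-j$ with $j\ge1$. Let $a_*=\min(j,a_0)$ and $R=R_{a_*}$. We use the exchange graph on $I\cup R$. For $e\in I$ and $f\in R\setminus I$, it has an arc $e\to f$ if $I-e+f$ is independent in $M$, and an arc $f\to e$ if $I-e+f$ is independent in $M'$. The element $f$ is a source if $I+f$ is independent in $M$, and a sink if $I+f$ is independent in $M'$. If $P$ is a shortest path from the sources to the sinks, then $I\triangle P$ is a common independent set of size $|I|+1$ \cite[Section~41.2]{Sch}.

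Measure the length of a path by its number of elements outside $I$, and let $l_0=\lceil\log_2(r/a_*)\rceil$. We claim that there is a path of length at most $2l_0$ from a source to a sink. We may assume that there is none of length at most $l_0$.

Let $B_l$ be the set of elements of $I$ reachable from a source by a path of length at most $l$, so that $B_0=\emptyset$. Let $l<l_0$. An element $f\in R\setminus I$ outside $\cl(I\setminus B_l)$ is a source or has an arc from $B_l$. It is therefore not a sink, and the other elements of its fundamental circuit in $M'$ lie in $B_{l+1}$. Since also $B_l\subseteq B_{l+1}$, we have
\[
R\subseteq\cl(I\setminus B_l)\cup\cl'(B_{l+1}).
\]
The first flat has rank $r-j-|B_l|$. Apply Lemma~\ref{lem:expand} with $a=\min(j+|B_l|,a_0)$, for which $R_a\subseteq R$. It gives $|B_{l+1}|>2a$. By induction,
\[
|B_{l_0}|>\min(2^{l_0}a_*,2a_0)\ge r/2.
\]
Reversing the arcs exchanges the roles of $M$ and $M'$. So more than $r/2$ elements of $I$ can also reach a sink by a path of length at most $l_0$. The two subsets of $I$ meet, which proves the claim.

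We can thus enlarge $I$ by one element at an additional cost of at most
\[
2l_0t_{a_*}^{1/q}\le K'\big(\log(\mathrm er/j)\big)^{1+1/q}.
\]
Repeat this, and sum over $j\le\delta r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
By \eqref{eq:russo}, $\E\rk(S_{tr/n})/r\to\int\min(c,t)$ for each $t>0$. By Lemma~\ref{lem:sample}, this limit lies between $1-e^{-\kappa t}$ and $1$. Hence $\int c=1$, and likewise $\int c'=1$.

For $\theta>0$, let
\[
C_\theta=\min_I\big\{\xi(I)+\theta(r-|I|)\big\},
\]
the minimum being over common independent sets. Only the elements of $S=\{e:\xi_e<\theta\}$ matter, and $|S|/r\to\theta^q$ in probability. We have $C_\theta=\theta r-\theta Z$, where $Z$ is the optimum for the restrictions of the two matroids to $S$ and $\pi(S)$, with weights $w_e=1-\xi_e/\theta$. Given these two sets, the bijection between them is uniform and the weights are i.i.d., with
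\[
\E(w-s)_+=\frac{(1-s)_+^{q+1}}{q+1},\qquad s\ge0.
\]

To find the spectrum of $M$ restricted to $S$, keep each element of $S$ with probability $p$. The conditional expectation of the resulting rank, given $S$, has mean $r\int\min(c,p\theta^q)+o(r)$. It changes by at most one when one element is added to $S$, so its variance is at most $r\theta^q$ by the Efron--Stein inequality. By \eqref{eq:russo}, the spectrum of the restriction converges in probability to the law of $\min(c/\theta^q,1)$. The same holds for $M'$.

Apply Theorem~\ref{thm:value} conditionally, use the continuity of $V$, and rescale $x$ and $y$ by $\theta$. This shows that $\theta Z/r$ converges in probability to
\[
\inf_{0\le x,y\le\theta}\Big\{\int\min(c,\theta^q)\,x+\int\min(c',\theta^q)\,y+\frac1{q+1}\iint\big(\theta-x(u)-y(v)\big)_+^{q+1}\Big\}.
\]
The function $s\mapsto(\theta-s)_+^{q+1}/(q+1)$ is $\theta^q$-Lipschitz on $[0,\infty)$. So nothing is lost by setting $x=0$ where $c>\theta^q$ and $y=0$ where $c'>\theta^q$. The infimum is therefore unchanged if we replace the two minima by $c$ and $c'$. Now substitute $\theta/2-x$ for $x$ and $\theta/2-y$ for $y$, and use $\int c=\int c'=1$. We obtain $C_\theta/r\to\Lambda_\theta$ in probability, where $\Lambda_\theta$ is the supremum defining $\Lambda$, restricted to $|x|,|y|\le\theta/2$. Clearly $\Lambda_\theta\uparrow\Lambda$ as $\theta\to\infty$.

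Finally, work on the event of Lemma~\ref{lem:expand}. Lemma~\ref{lem:complete} with $I=\emptyset$ shows that a common base exists, and that the minimum cost $C$ of one satisfies $C_\theta\le C\le r\varphi(1)$. In particular $\Lambda\le\varphi(1)<\infty$. A set attaining $C_\theta$ has at least $(1-\varphi(1)/\theta)r$ elements. For $\theta\ge\varphi(1)$, a second use of Lemma~\ref{lem:complete} gives
\[
C_\theta\le C\le C_\theta+r\,\varphi\big(\varphi(1)/\theta\big).
\]
Divide by $r$, let $r\to\infty$, and then let $\theta\to\infty$.
\end{proof}

\end{document}
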